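# The Overhead of Affine Training for Sparse Channel Estimation amid Unknown Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Toeplitz compressed sensing recovers a channel with $S$ nonzero taps among $n$ from few observations, but the training sequence that keeps those observations free of data has at least $n$ symbols. This paper determines how much of that overhead is necessary. We consider all affine training schemes, including scattered pilots, guard intervals, cyclic prefixes and redundant precoders, for a real channel with one output. When the data are arbitrary real numbers, the least overhead that makes every $S$-sparse channel identifiable is $\Theta(n^{1-1/(2S)})$, uniformly for $S\le n/2$. It is $(1+o(1))n^{1-1/(2S)}$ when $S\to\infty$ and $S=o(n)$. Sublinear overhead is therefore possible exactly when $S=o(\log n)$, and the scheme of Haupt, Bajwa, Raz and Nowak has asymptotically minimal overhead when $\log n\ll S\ll\sqrt{n/\log n}$. For smaller $S$, scattered binary pilots and an exhaustive search attain their error bound up to a constant factor. The number of pilots used is optimal within a factor $O((\log n)^{1/(2S)})$ among pilot schemes of the same peak amplitude. For Gaussian data, a finite observation window and training confined to $O(n)$ consecutive symbols, the overhead needed to avoid an error floor is $\Theta(n^{1-1/S})$ for $2\le S\le n/2$.

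## I. Introduction

A multipath channel often has a long impulse response $\beta\in\mathbb R^n$ with only $S\ll n$ nonzero taps. Haupt, Bajwa, Raz and Nowak [1] showed that such a channel can be estimated from $k\gtrsim S^2\log n$ samples of its response to a random binary probe, with squared error $O(S\sigma^2\log n/k)$ in noise of variance $\sigma^2$. Later work reduced the required $k$ to $S$ times logarithmic factors [2]–[4].

In a communication system, however, the cost of training is the number of transmitted symbols that carry no data. The analysis in [1] accounts for the unknown data on both sides of the probe, and offers two ways to handle them. The receiver can discard every output that data might reach, which requires $n+k-1$ training symbols. Alternatively, the transmitter can surround the probe with $2(n-1)$ zeros. In both cases the cost is at least $n$, however sparse the channel, and better restricted isometry bounds do not change this.

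This paper asks whether the term $n$ can be removed. One could scatter the pilots, use the contaminated outputs, shorten a cyclic prefix, or spread redundancy over a long block by precoding. We bound all of these approaches at once. The answer for arbitrary real data is that an overhead of order
$$n^{1-1/(2S)}$$
is necessary and sufficient. The lower bound is effective at moderate sizes: ten taps among $1001$ require an overhead of at least $631$ symbols.

The main contribution is a pair of statements about an arbitrary $m$-dimensional space $W$ of polynomials. If $m$ is small, there are two sparse polynomials $\beta,\gamma$ with $\beta W\cap\gamma W=\{0\}$, and there is a sparse polynomial with no nonzero multiple in $W$. Both are proved by adding taps one at a time, each of which multiplies the relevant dimension by at most about $m/n$. The matching schemes place pilots on the universal sets of Alon, Bukh and Sudakov [5].

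The rest of this section sets up the model. Section II derives the channel estimation results from three theorems that are proved in Section III. Section IV treats bounded data and discusses earlier work and the scope of the bounds.

### A. Affine Training Schemes and Their Overhead

Throughout, $n\ge3$ and $1\le S\le n/2$. We write $[n]=\{0,\dots,n-1\}$, and $\Sigma_S$ for the set of real vectors indexed by $[n]$ with at most $S$ nonzero entries. Logarithms are natural, and $c,C$ denote positive absolute constants. An input $u\in\mathbb R^{\mathbb Z}$ produces the output
$$y_t=(\beta*u)_t+\eta_t=\sum_{\tau\in[n]}\beta_\tau u_{t-\tau}+\eta_t,\tag{1}$$
where the $\eta_t$ are independent $\mathcal N(0,\sigma^2)$ variables. An estimator may use any fixed finite set of outputs.

*Definition 1 (Affine Training Scheme):* An affine training scheme with *overhead* $m\ge1$ is the set $\mathcal A$ of inputs satisfying $m$ linearly independent affine equations, each involving finitely many symbols. Its *span* is the length of the shortest interval containing all those symbols. It is a *pilot scheme* if the equations are $u_t=x_t$ for $t$ in a set $\Omega$ of size $m$.

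The receiver knows $\mathcal A$, and the remaining freedom in $u$ is the data. A guard symbol is a pilot of value zero. A cyclic prefix of length $\ell$ consists of $\ell$ equations $u_t=u_{t+M}$. Pilot tones and affine precoders [6] also fit the definition. The overhead counts all constraints available to the receiver while the channel is constant.

*Definition 2 (Identifiability):* A scheme *identifies* $\Sigma_S$ if $\beta*u=\gamma*\tilde u$, with $\beta,\gamma\in\Sigma_S$ and $u,\tilde u\in\mathcal A$, implies $\beta=\gamma$. The least overhead of such a scheme is denoted by $m^*(n,S)$.

Let $\mathcal L=\mathbb R[z,z^{-1}]$, and identify $\beta$ with $\sum_\tau\beta_\tau z^\tau$. The pairing $\langle f,u\rangle=\sum_jf_ju_{-j}$ makes $\mathbb R^{\mathbb Z}$ the algebraic dual of $\mathcal L$, and
$$\langle f,\beta*u\rangle=\langle f\beta,u\rangle.$$
Every scheme has the form $\mathcal A=x+W^\perp$, where $W\subset\mathcal L$ has dimension $m$. For a pilot scheme, $W$ is spanned by monomials. For $\beta\ne0$, put
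$$K(\beta)=\{f\in\mathcal L:f\beta\in W\}.$$
These are the linear statistics of the output that are free of data when the channel is $\beta$.

*Lemma 1:* For nonzero $\beta$ and $\gamma$,
$$\beta*\mathcal A=\beta*x+K(\beta)^\perp,\qquad 
\beta*\mathcal A-\gamma*\mathcal A=(\beta-\gamma)*x+\big(K(\beta)\cap K(\gamma)\big)^\perp.$$

*Proof:* Clearly $\beta*W^\perp\subset K(\beta)^\perp$. Conversely, let $v\in K(\beta)^\perp$. The functional $f\beta+w\mapsto\langle f,v\rangle$ is well defined on $\beta\mathcal L+W$, because $f\beta+w=0$ implies $f\in K(\beta)$. Any linear extension to $\mathcal L$ is a sequence $u\in W^\perp$ with $\beta*u=v$. The second identity follows because the annihilator of an intersection of two subspaces is the sum of their annihilators. ■

## II. Training Overhead and Sparse Channel Estimation

All of our constructions use the following pattern, supplied by Theorem 7. For $2\le r\le n$ and $1\le k\le n$, there is a set $\Omega(r,k)\subset\{-(n-1),\dots,n-1\}$ with
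$$|\Omega(r,k)|\le C_r\,(1+k/n)\,n\,(k/n)^{1/r}.\tag{2}$$
The constants $C_r$ are bounded and tend to $1$. For each $U\subset[n]$ of size $r$, there is a set $J(U)\subset[n]$ of $k$ times $t$ satisfying $t-U\subset\Omega(r,k)$.

Given pilot values $x_t$, put $X_U=(x_{t-\tau})_{t\in J(U),\,\tau\in U}$. Whatever the data are,
$$\operatorname{supp}\beta\subset U\quad\Longrightarrow\quad y_{J(U)}=X_U\beta_U+\eta_{J(U)}.\tag{3}$$
We call the values $x_t=1/(t+n)$ *Cauchy pilots*. For them, $(x_{t-\tau})_{t,\tau\in[n]}$ is a Cauchy matrix, so all of its square submatrices are nonsingular.

### A. Identification with Arbitrary Data

*Theorem 1 (Minimal Overhead):* There are bounded constants $B_S$, tending to $1$ as $S\to\infty$, such that
$$S^{-1/(2S)}(n-1)^{1-1/(2S)}\ \le\ m^*(n,S)\ \le\ B_S\,(1+2S/n)\,n^{1-1/(2S)}.\tag{4}$$
The lower bound places no restriction on the span. The upper bound is attained by a pilot scheme of span less than $2n$.

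*Proof:* Suppose that $Sm^{2S}<(n-1)^{2S-1}$. Theorem 5 gives distinct nonzero $\beta,\gamma\in\Sigma_S$ with $\beta W\cap\gamma W=\{0\}$. If $f_1,\dots,f_m$ is a basis of $W$, the $2m$ polynomials $f_i\beta,f_i\gamma$ are linearly independent. Hence some finitely supported sequence $w$ satisfies
$$\langle f_i\beta,w\rangle=\langle f_i\gamma,w\rangle=\langle f_i,x\rangle,\qquad i=1,\dots,m.$$
Both $u=\gamma*w$ and $\tilde u=\beta*w$ belong to $\mathcal A$, and $\beta*u=\gamma*\tilde u$. This proves the lower bound.

For the upper bound, place Cauchy pilots on $\Omega(2S,2S)$. If $\beta*u=\gamma*\tilde u$, choose $U$ of size $2S$ containing both supports. By (3), $X_U\beta_U=X_U\gamma_U$, so $\beta=\gamma$. The bound (2) gives $B_S=C_{2S}(2S)^{1/(2S)}$. ■

The factor $S^{-1/(2S)}$ exceeds $0.83$ and tends to $1$, which gives the following.

*Corollary 1:* Uniformly in $S\le n/2$, $m^*(n,S)=\Theta(n^{1-1/(2S)})$. If $S\to\infty$ and $S=o(n)$, then $m^*(n,S)=(1+o(1))n^{1-1/(2S)}$. In particular, as $n\to\infty$:

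- $m^*(n,S)=o(n)$ if and only if $S=o(\log n)$.
- If $S/\log n\to\alpha\in(0,\infty)$, then $m^*(n,S)/n\to e^{-1/(2\alpha)}$.
- If $S/\log n\to\infty$ and $S=o(n)$, then $m^*(n,S)/n\to1$.

*Remark 1:* The scheme of [1] without guard intervals has overhead $n+O(S^2\log n)$. When $S/\log n\to\infty$ and $S^2\log n=o(n)$, no affine scheme that identifies $\Sigma_S$ improves even its leading constant.

### B. Error of Pilot-Based Channel Estimates

Below the logarithmic threshold, the saving is compatible with binary pilots and with noise. The next result has the same form of condition on $k$ and the same order of error as the estimator in [1]. It replaces the $n+k-1$ pilots by $O(n(k/n)^{1/(2S)})$.

*Theorem 2 (Scattered Binary Pilots):* Let $CS^2\log n\le k\le n$, and place independent uniform signs on $\Omega(2S,k)$. With probability at least $1-e^{-ck/S}$, the resulting scheme admits an estimator with the following property. For every $\beta\in\Sigma_S$ and all real data,
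$$\|\widehat\beta-\beta\|_2^2\le104\,\frac{S\sigma^2\log n}{k}\tag{5}$$
with probability at least $1-n^{-S}$ over the noise.

*Proof:* The Hanson–Wright inequality [7] states that a vector $x$ of independent uniform signs satisfies
$$\Pr\big(|x^{\mathsf T}Mx-\operatorname{tr}M|>t\big)\le2\exp\big(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).$$
Fix $U$ of size $2S$ and a unit vector $h\in\mathbb R^U$. Write $X_Uh=Ax$, where $A$ is a submatrix of the operator of convolution with $h$. Then $\|A\|_F^2=k$ and $\|A\|^2\le\|h\|_1^2\le2S$. Taking $M=A^{\mathsf T}A$ gives
$$\Pr\big(\big|\|X_Uh\|_2^2-k\big|>k/4\big)\le2e^{-ck/S}.$$
The unit sphere of $\mathbb R^U$ has a $1/4$-net of at most $9^{2S}$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. A union bound over at most $(9n)^{2S}$ pairs $(U,h)$ therefore shows that, with the stated probability,
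$$\|X_Uh\|_2^2\ge\tfrac k2\|h\|_2^2\quad\text{for all }U\text{ and }h.\tag{6}$$

Let $P_U$ be the orthogonal projection onto the range of $X_U$, and put $\Lambda^2=13S\log n$. Call $b\in\Sigma_S$ *feasible* if
$$\|P_U(y_{J(U)}-X_Ub_U)\|_2\le\sigma\Lambda\quad\text{for every }U\supset\operatorname{supp}b\text{ of size }2S.$$
Let $\widehat\beta$ be any feasible vector, or zero if there is none.

The chi-square bound of [8, Lemma 1] implies $\Pr(\chi_d^2\ge2d+3t)\le e^{-t}$. Take $d=2S$ and $t=3S\log n$. With probability at least $1-n^{-S}$, we have $\|P_U\eta_{J(U)}\|_2\le\sigma\Lambda$ for all $U$, and then $\beta$ is feasible by (3). Choosing $U$ to contain the supports of both $\beta$ and $\widehat\beta$ gives $\|X_U(\widehat\beta-\beta)_U\|_2\le2\sigma\Lambda$. Now (6) gives (5). ■

The dependence on $k$ is close to the best possible.

*Theorem 3 (Error Lower Bound):* Let $\sigma>0$, and consider any scheme of $m$ pilots with $|x_t|\le1$. For every estimator there are $\beta\in\Sigma_S$ and $u\in\mathcal A$ such that, with probability at least $1/4$,
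$$\|\widehat\beta-\beta\|_2^2\ \ge\ \frac{\sigma^2}{20\,S\,m}\Big(\frac{n-1}{m}\Big)^{2S-1}.\tag{7}$$

*Proof:* Put $\bar\kappa=Sm^{2S}/(n-1)^{2S-1}$, and extend $x$ by zero. Take $\beta,\gamma$ from Theorem 5, with degrees $h<g$. Multiplication by $\beta\gamma$ embeds $K=K(\beta)\cap K(\gamma)$ in $\beta W\cap\gamma W$, so $\dim K\le\bar\kappa$.

For $\rho>0$, let $\beta^\rho$ and $\gamma^\rho$ be the monic scalar multiples of $\beta(\rho z)$ and $\gamma(\rho z)$. They converge to $z^h$ and $z^g$ as $\rho\to\infty$. Since $W$ is spanned by monomials,
$$K^\rho:=K(\beta^\rho)\cap K(\gamma^\rho)=\{f(\rho z):f\in K\}.$$
Using a basis of $K$ with distinct degrees, we see that $K^\rho$ converges to the span of $\dim K$ monomials.

Identify $f\in\mathcal L$ with the sequence $(f_{-t})_t$, and let $e^\rho$ be the orthogonal projection of $(\beta^\rho-\gamma^\rho)*x$ onto $K^\rho$. Its limit has at most $\bar\kappa$ nonzero entries, each of magnitude at most $2$. Fix $\rho$ so large that
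$$\|e^\rho\|_2^2\le5\bar\kappa,\qquad\|\beta^\rho-\gamma^\rho\|_2\ge1.$$
By Lemma 1, there are $u,\tilde u\in\mathcal A$ with $\beta^\rho*u-\gamma^\rho*\tilde u=e^\rho$.

Multiply both channels by $s=\sigma/\sqrt{5\bar\kappa}$. The two noiseless outputs are now at distance at most $\sigma$. By Pinsker's inequality, the two observation laws have total variation distance at most $1/2$. The open balls of radius $s/2$ around the two channels are disjoint. Under one of the two hypotheses, the estimate therefore misses the correct ball with probability at least $1/4$. Finally, $s^2/4$ is the right side of (7). ■

*Remark 2:* To guarantee (5) with probability greater than $3/4$, such a scheme needs $m\ge c\,n\,(k/(n\log n))^{1/(2S)}$. The pilot count in Theorem 2 is thus optimal within a factor $O((\log n)^{1/(2S)})$.

### C. Gaussian Data

The logarithmic threshold does not depend on an adversarial choice of data. Fix a finite set $J$ of observation times. Let $B$ be a finite interval containing all symbols that enter the constraints or affect $y_J$. We say that the data are *Gaussian* if $u_B$ has a Gaussian law whose support is the whole affine subspace defined by the constraints. This law is known, does not depend on $\beta$ or $\sigma$, and is independent of the noise. Independent standard Gaussian symbols between pilots are an example.

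A scheme is *consistent* if, for some such $J$ and data law, there are estimators that converge in probability to $\beta$ as $\sigma\to0$, for every $\beta\in\Sigma_S$.

*Theorem 4 (Overhead with Gaussian Data):* Let $S\ge2$, and let $q$ be the largest prime below $n$.

(a) Every consistent affine scheme has $m\ge q^{1-1/(S-1)}$. In particular, $m\ge(1-o(1))n$ if $S/\log n\to\infty$.

(b) For each positive integer $R$ there is $c_R>0$ such that every consistent affine scheme of span at most $Rn$ has $m\ge c_Rn^{1-1/S}$.

(c) There is a consistent pilot scheme of span less than $2n$ with $m\le Cn^{1-1/S}$.

*Proof:* If the bound in (a) or (b) fails, Theorem 6 gives a nonzero $\beta\in\Sigma_S$ with $K(\beta)=\{0\}$. By Lemma 1, the affine map from admissible $u_B$ to $(\beta*u)_J$ is onto $\mathbb R^J$. This remains true for any sufficiently close channel $\gamma\ne\beta$ with the same support.

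The two noiseless outputs then have everywhere positive Gaussian densities, so their total variation distance is $1-\delta$ for some $\delta>0$. Adding noise cannot increase this distance. For every $\sigma$, every estimator therefore errs by at least $\|\beta-\gamma\|_2/2$ with probability at least $\delta/2$ under one of the two channels. This error floor rules out consistency. The last assertion in (a) follows from the prime number theorem.

For (c), place Cauchy pilots on $\Omega(S,2S)$. Estimate the channel by minimizing $\|y_{J(U)}-X_Ub_U\|_2$ over sets $U$ of size $S$ and vectors $b$ supported in $U$. First let $\sigma=0$, and put $T=\operatorname{supp}\beta$. The true channel has zero residual for any $U\supset T$. For an arbitrary $U$ there are two cases.

If $t-T\subset\Omega(S,2S)$ for all $t\in J(U)$, a zero residual is a relation among at most $2S$ columns of a Cauchy matrix with $2S$ rows. It forces $b=\beta$.

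Otherwise some data symbol $u_s$ enters $y_{J(U)}$ with a nonzero coefficient vector $(\beta_{t-s})_{t\in J(U)}$. This vector has at least $S$ zero entries, whereas a nonzero vector in the range of $X_U$ has at most $S-1$. Given the other data, at most one value of $u_s$ puts $y_{J(U)}$ in that range. The minimal residual for this $U$ is therefore positive almost surely.

Thus, almost surely, only $\beta$ has zero residual. There are finitely many sets $U$ and each $X_U$ is injective, so the minimizer converges to $\beta$ as the noise tends to zero. ■

## III. Sparse Polynomials and Small Subspaces

Throughout this section, $W\subset\mathcal L$ is an arbitrary subspace of dimension $m\ge1$. The degree of a nonzero Laurent polynomial is its largest exponent. For a finite-dimensional $V\subset\mathcal L$, let $D(V)$ be the set of degrees of its nonzero elements. Gaussian elimination gives $|D(V)|=\dim V$, and hence
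$$\dim(z^\tau V\cap Y)\le|(\tau+D(V))\cap D(Y)|.\tag{8}$$
Passing from subspaces to degree sets is a standard device, used for example in the study of dimension expanders [9]. We write $D=D(W)$.

### A. Pairs of Sparse Polynomials

We need two lemmas. The first is a familiar rank perturbation fact, in the spirit of Flanders [10].

*Lemma 2:* Let $A,B$ be linear maps between the same finite-dimensional real spaces, and put $Z_0=\{v\in\ker A:Bv\in\operatorname{im}A\}$. Then $\dim\ker(A+\mu B)\le\dim Z_0$ for all but finitely many $\mu$.

*Proof:* Let $V_1$ be a complement of $\ker A$, and let $V_2$ be a complement of $Z_0$ in $\ker A$. The map $(v_1,v_2)\mapsto(A+\mu B)v_1+Bv_2$ on $V_1\oplus V_2$ is injective at $\mu=0$, and hence for all but finitely many $\mu$. For $\mu\ne0$, its image lies in the image of $A+\mu B$. ■

Define
$$\Phi_{\beta,\gamma}:W\oplus W\to\mathcal L,\qquad(a,b)\mapsto a\gamma-b\beta.$$
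For nonzero $\beta,\gamma$, its kernel has dimension $\dim(\beta W\cap\gamma W)$. Let $\kappa(T,T')$ be the least dimension of this kernel over all $\beta$ supported in $T$ and $\gamma$ supported in $T'$. The minimum is attained wherever a certain minor, a nonzero polynomial in the coefficients, does not vanish. It is therefore attained on a dense open set.

*Lemma 3:* Let $g\ge1$, and let $T\ni0$ and $T'\ni g$ be finite. There are $\tau,\tau'\in[g]$ such that
$$\kappa(T\cup\{\tau\},T')\le\frac mg\,\kappa(T,T'),\qquad\kappa(T,T'\cup\{\tau'\})\le\frac mg\,\kappa(T,T').$$

*Proof:* Put $\kappa=\kappa(T,T')$. Choose pairs $(\beta_\ell,\gamma_\ell)\to(1,z^g)$ attaining this minimum. Let $Z_\ell$ and $Y_\ell$ be the kernel and image of the corresponding maps. They lie in fixed finite-dimensional spaces. By compactness of the Grassmannians, we may assume that $Z_\ell\to Z$ and $Y_\ell\to Y$. Continuity gives
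$$Z=\{(f,z^gf):f\in V\},\qquad Y\supset W+z^gW,$$
for some space $V$ of dimension $\kappa$. Also $\dim Y\le2m$.

We claim that every interval $[s,s+g)$ contains at most $m$ elements of $D(Y)$. For each $d\in D$, select $d$ if $d<s$, and select $d+g$ otherwise. This gives $m$ distinct elements of $D(Y)$ outside the interval. Since $|D(Y)|\le2m$, the claim follows.

Adding $\mu z^\tau$ to $\gamma_\ell$ perturbs the map by $\mu B$, where $B(a,b)=z^\tau a$. By Lemma 2,
$$\kappa(T,T'\cup\{\tau\})\le\dim\{(a,b)\in Z_\ell:z^\tau a\in Y_\ell\}$$
for every $\ell$. Any subsequential limit of the spaces on the right lies in $\{(a,b)\in Z:z^\tau a\in Y\}$. Therefore $\kappa(T,T'\cup\{\tau\})\le\dim(z^\tau V\cap Y)$. By (8) and the claim,
$$\sum_{\tau\in[g]}\kappa(T,T'\cup\{\tau\})\le\sum_{d\in D(V)}|D(Y)\cap[d,d+g)|\le\kappa m.$$
Some term is at most $\kappa m/g$. To add a tap to $T$, use $B(a,b)=-z^\tau b$ and repeat the argument with $z^gV$ in place of $V$. ■

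*Theorem 5:* There are nonzero $\beta,\gamma\in\Sigma_S$, with $\deg\beta<\deg\gamma$, such that
$$\dim(\beta W\cap\gamma W)\le\frac{S\,m^{2S}}{(n-1)^{2S-1}}.$$

*Proof:* Let $\kappa_*$ be the least dimension over all such pairs. Fix $1\le g\le n-1$, and put $r(g)=|D\cap(D+g)|$. By (8), $\kappa(\{0\},\{g\})\le r(g)$.

Apply Lemma 3 a total of $2S-2$ times, with $S-1$ additions to each support. All added delays are smaller than $g$. By density, the final minimum is attained by a pair whose coefficients $\beta_0$ and $\gamma_g$ are nonzero. This pair has $\deg\beta<g=\deg\gamma$, so
$$\kappa_*\le r(g)\,(m/g)^{2S-2}.$$
Multiply by $g^{2S-2}$ and sum over $g$. Since $\sum_{g\ge1}r(g)=\binom m2$,
$$\kappa_*\,\frac{(n-1)^{2S-1}}{2S-1}\le\kappa_*\sum_{g=1}^{n-1}g^{2S-2}\le\frac{m^{2S}}2.$$
The theorem follows. ■

### B. A Single Sparse Polynomial

We next seek a sparse polynomial with no nonzero multiple in $W$. Elements of $W$ may be divisible by high powers of a candidate, so a first-order perturbation is no longer enough. We instead track all multiplicities together.

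After multiplication by a monomial, assume that $W$ consists of polynomials of degree less than $N$. Let $F=\mathbb R(\lambda)$, where $\lambda$ is an indeterminate, and let $W_F\subset F[z]$ be the $F$-span of $W$. For a monic $P\in\mathbb R[z]$ of degree $g\ge1$, let $\nu(P)$ be the $F$-dimension of the kernel of
$$W_F\longrightarrow E:=F[z]/(P-\lambda).\tag{9}$$
In a real basis of $W$ and the basis $1,\dots,z^{g-1}$ of $E$, this map has entries polynomial in $\lambda$. If $\nu(P)=0$, it stays injective at some real value $\lambda_0\ne P(0)$. Then $P-\lambda_0$ has no nonzero polynomial multiple in $W$. Its constant term is nonzero, so $K(P-\lambda_0)=\{0\}$.

Substituting $\lambda=P(z)$ maps $E$ into $\mathbb R(z)$. A nonzero term $a(P)z^i$, with $a\in F$, has degree congruent to $i$ modulo $g$. Here the degree of a rational function is that of its numerator minus that of its denominator. Terms with different $i\in[g]$ thus have different degrees, and the map is injective. For nonzero $e\in E$, define
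$$v(e)=\deg e\bmod g.$$
For an $F$-subspace $G\subset E$, let $v(G)$ be the set of values on its nonzero elements.

*Lemma 4:* Every $F$-subspace $G\subset E$ satisfies $|v(G)|=\dim_FG$.

*Proof:* Multiplication by a nonzero element of $F$ preserves $v$, so elements with distinct values are independent. If $|v(G)|<\dim_FG$, some nonzero $e=\sum_{i\in[g]}a_iz^i\in G$ has $a_i=0$ for every $i\in v(G)$. But $v(e)$ is the index of one of its nonzero terms, a contradiction. ■

*Lemma 5:* Suppose that $g$ is coprime to every positive integer smaller than $\min\{m,N/g\}$. Then there are $\tau\in[g]$ and $\mu\in\mathbb R$ with
$$\nu(P-\mu z^\tau)\le\frac mg\,\nu(P).$$

*Proof:* Put $Q=P-\lambda$. For $j\ge0$, define
$$W_j=W_F\cap Q^jF[z],\qquad G_j=\{f/Q^j\bmod Q:f\in W_j\},\qquad d_j=\dim_FG_j.$$
Since $G_j\cong W_j/W_{j+1}$, we have $\sum_jd_j=m$ and $\sum_{j\ge1}d_j=\nu(P)$.

We first show that $d_j=0$ unless $j<\min\{m,N/g\}$. The bound $j<N/g$ follows from degrees. For the other bound we use a Wronskian, as in [11]. Let $f_1,\dots,f_m$ be a real basis of $W$, and suppose that $\sum_ia_i(\lambda)f_i(z)$ is divisible by $Q^m$. Its $z$-derivatives of order less than $m$ are divisible by $Q$, so
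$$\sum_ia_i(P(z))f_i^{(l)}(z)=0,\qquad0\le l<m.$$
Linearly independent real polynomials have a nonzero Wronskian. Hence every $a_i$ vanishes, and $W_m=\{0\}$.

Choose a basis $\{h_{j,i}Q^j\}$ of $W_F$ such that, for each $j$, the residues of the $h_{j,i}$ form a basis of $G_j$. Modulo $Q-\mu z^\tau$,
$$h_{j,i}Q^j\equiv\mu^jz^{j\tau}h_{j,i}.$$
For $\mu\ne0$, the rank of $W_F$ modulo $Q-\mu z^\tau$ is therefore the rank of the remainders of the polynomials $z^{j\tau}h_{j,i}$. The divisor is monic because $\tau<g$, so these remainders depend polynomially on $\mu$. For all but finitely many real $\mu$, their rank is at least their rank at $\mu=0$. By Lemma 4, that rank is
$$\dim_F\sum_jz^{j\tau}G_j\ \ge\ \Big|\bigcup_j\big(j\tau+v(G_j)\big)\Big|.$$
The sizes of the sets in the union add up to $m$. For a suitable $\mu$, it follows that
$$\nu(P-\mu z^\tau)\le\sum_{i<j}\big|\big(i\tau+v(G_i)\big)\cap\big(j\tau+v(G_j)\big)\big|.$$
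Whenever $d_j\ne0$ and $i<j$, the integer $j-i$ is invertible modulo $g$. The average of the right side over $\tau\in[g]$ is thus
$$\frac1g\sum_{i<j}d_id_j\le\frac mg\sum_{j\ge1}d_j=\frac mg\,\nu(P).\qquad■$$

*Theorem 6:* Let $S\ge2$, and suppose that $K(\beta)\ne\{0\}$ for every nonzero $\beta\in\Sigma_S$. Then $m\ge q^{1-1/(S-1)}$, where $q$ is the largest prime below $n$. If moreover $N\le Rn$ for a positive integer $R$, then $m\ge c_Rn^{1-1/S}$.

*Proof:* Let $g<n$ satisfy the hypothesis of Lemma 5. Starting from $z^g$, apply that lemma $S-2$ times. The resulting $P$ has at most $S-1$ terms, so $P-\lambda_0\in\Sigma_S$ for every real $\lambda_0$. Our assumption forces $\nu(P)\ge1$, and therefore
$$1\le\nu(z^g)\,(m/g)^{S-2}.\tag{10}$$
If $m>q$, the first assertion is immediate. Otherwise take $g=q$ and use $\nu(z^g)\le m$.

For the second assertion, let $\mathcal G$ be the set of integers $g\in[n/2,n)$ with $g\equiv1\pmod{(2R)!}$. Each satisfies the hypothesis of Lemma 5, since $N/g\le2R$. For $n$ large in terms of $R$, we have $|\mathcal G|\ge n/(4(2R)!)$.

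By Lemma 4, the rank of (9) is at least the number of residues of $D$ modulo $g$. Thus $\nu(z^g)$ is at most the number of pairs $d<d'$ in $D$ with $g\mid d'-d$. Each such difference is smaller than $Rn$, and so has at most $2R$ divisors in $\mathcal G$. Consequently $\sum_{g\in\mathcal G}\nu(z^g)\le Rm^2$.

Some $g\in\mathcal G$ therefore has $\nu(z^g)\le Am^2/n$, where $A=4R(2R)!$. Substituting in (10) gives $1\le A(2m)^S/n^{S-1}$, so $m\ge\frac12A^{-1/2}n^{1-1/S}$. Decreasing the constant covers the finitely many remaining values of $n$. ■

### C. Pilot Patterns

The next lemma uses the two constructions of Alon, Bukh and Sudakov [5], one random and one based on Singer's difference sets [12]. We include the argument to track the constant.

*Lemma 6:* There are bounded constants $A_r\to1$ with the following property. For every integer $r\ge2$ and real $V\ge1$, some periodic set $H\subset\mathbb Z$, of period $v\le V$ and density at most $A_rV^{-1/r}$, contains a translate of every set of $r$ integers.

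*Proof:* Suppose first that $V\ge2r^r$. Put $L=(V/2)^{1/r}\ge r$, and let $q$ be the largest prime not exceeding $L$. Let $\omega$ generate the multiplicative group of $\mathbb F_{q^{r+1}}$, and let $\phi$ be a nonzero $\mathbb F_q$-linear functional on this field. The set $H=\{t:\phi(\omega^t)=0\}$ has period $v=1+q+\dots+q^r\le V$ and density less than $1/q$.

Any $r$ equations $\phi(\xi\omega^{t_i})=0$ have a common nonzero solution $\xi=\omega^t$, which gives the required translate. The density is at most $2^{1/r}(L/q)V^{-1/r}$. The ratio $L/q$ is at most $2$ by Bertrand's postulate, and tends to $1$ uniformly as $r\to\infty$ by the prime number theorem.

Now suppose that $V<2r^r$. Put $v=\lfloor V\rfloor$ and $p=(2r^5/v)^{1/r}$. If $p\ge1$, take $H=\mathbb Z$. Otherwise include each residue modulo $v$ independently with probability $p$. A set of at most $r$ residues has at least $v/r^2$ pairwise disjoint translates, by greedy selection. The probability that none is included is at most $\exp(-p^rv/r^2)=e^{-2r^3}$.

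There are $v^r\le e^{r^3}$ tuples of $r$ residues, so the construction succeeds with probability at least $1-e^{-r^3}$. Some successful outcome has density at most $p/(1-e^{-r^3})$. Since $p\le(4r^5)^{1/r}V^{-1/r}$, the lemma follows. ■

*Theorem 7:* For $2\le r\le n$ and $1\le k\le n$, there is a set $\Omega\subset\{-(n-1),\dots,n-1\}$ satisfying (2), with $C_r$ bounded and tending to $1$, such that every $U\subset[n]$ of size $r$ has at least $k$ times $t\in[n]$ with $t-U\subset\Omega$.

*Proof:* Put $\theta=\max\{1/r,k/n\}$, and apply Lemma 6 with $V=\theta n/k$. Let $\Omega$ be the intersection of a translate of $H$ with $\{-(n-1),\dots,kv-1\}$. Note that $kv\le\theta n\le n$. For each $U$, each of the $k$ periods in $[kv]$ contains a suitable $t$. By averaging, the translate can be chosen so that
$$|\Omega|\le A_r(1+\theta)\,\theta^{-1/r}\,n\,(k/n)^{1/r}.$$
This gives (2) with $C_r=A_r(1+1/r)r^{1/r}$. ■

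## IV. Discussion

### A. Extension to Bounded Data and Finite Alphabets

The proofs of Theorems 1 and 3 may use very unequal taps and very large data. For pilot schemes, an exponent of the form $1-O(1/S)$ persists with equal taps and with data drawn from a finite alphabet in $[-1,1]$.

*Theorem 8:* Let $S$ be even. Consider any scheme of $m\le n^{1-4/S}/(100S)$ pilots with values in $\{0,\pm1\}$. There are disjoint sets $T,T'\subset[n]$ of size $S$, and inputs $u,\tilde u\in\mathcal A$ with entries in the $(S+1)$-point alphabet $\frac2S\mathbb Z\cap[-1,1]$, such that
$$\mathbf 1_T*u=\mathbf 1_{T'}*\tilde u.$$

*Proof:* Choose distinct $\tau_1,\dots,\tau_{2S}\in[n]$ uniformly at random. Call an index $i$ *blocked at* $s\in\mathbb Z$ if $s-\tau_i+\tau_j\in\Omega$ for some $j\ne i$. We claim that, with positive probability, no $s$ has more than $S/2$ blocked indices.

Suppose that some $s$ has more. Draw one witnessing arc $i\to j$ from each blocked index. The cycles of this graph are disjoint and have length at least two. Deleting an arc from each leaves a forest, from which we keep $r=\lceil S/4\rceil$ arcs. There are at most $\binom{2S}r(2S)^r\le(16eS)^r$ such forests.

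For a fixed forest, the $r$ differences $\tau_j-\tau_i$ take any prescribed values with probability at most $(n-2S)^{-r}$, as one sees by revealing each head before its tails. At most $2nm^r$ vectors of differences can be translated into $\Omega$, because the first difference and the $r$ points of $\Omega$ determine the vector. The hypothesis implies $n\ge100S$, so the failure probability is at most
$$2n\,(45Sm/n)^r\le2n\,(0.45\,n^{-4/S})^r\le0.9.$$
This proves the claim.

Fix a successful choice, and put $T=\{\tau_1,\dots,\tau_S\}$ and $T'=\{\tau_{S+1},\dots,\tau_{2S}\}$. For each $t\in\Omega$, select from each half exactly $S/2$ indices that are not blocked at $t$. Set $w_{t-\tau_i}=2x_t/S$ for the selected indices, and set $w=0$ elsewhere. Each selected position has only one representation as $t-\tau_i$ with $t\in\Omega$. Hence $w$ is well defined, and both $u=\mathbf 1_{T'}*w$ and $\tilde u=\mathbf 1_T*w$ agree with $x$ on $\Omega$.

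If $s\notin\Omega$ and $w_{s-\tau_i}\ne0$, then $i$ is blocked at $s$. So $u_s$ and $\tilde u_s$ are sums of at most $S/2$ terms equal to $\pm2/S$, and they lie in the stated alphabet. The two outputs both equal $\mathbf 1_T*\mathbf 1_{T'}*w$. ■

### B. Connections with Other Works

The results in [2]–[4] reduce the number of rows needed in a partial random circulant or Toeplitz matrix. They take the whole generating sequence to be known, and so do not reduce its length.

The closest work on overhead for sparse channels is that of Kannu and Schniter [13]. They show that $S$ pilot tones per block attain the capacity pre-log factor. Their model assumes a cyclic prefix of length $n-1$, which is explicitly left out of that count. Our count includes the prefix. Benzine et al. [14] compare the pilot overheads of particular waveforms on sparse time-varying channels. We know of no earlier bound of the form (4) for all affine schemes.

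Identification from the redundancy of a precoder was studied, without sparsity, by Manton, Neumann and Norbury [15]. De Carvalho and Slock [16] give identifiability conditions involving known symbols for channels with several outputs, under both deterministic and Gaussian data models. Their Gaussian notion asks that the output distribution determine the channel, which is weaker than consistency from one finite window. The identity $\beta*(\gamma*w)=\gamma*(\beta*w)$, used in Theorems 1 and 8, is the cross-relation familiar from blind identification [17].

For a set containing a translate of every $r$-element set, a lower bound of order $n^{1-1/r}$ follows by counting [5]. That argument applies to receivers that use only individually uncontaminated outputs. It does not cover a receiver that cancels data by combining outputs, or constraints other than pilots. Theorem 5 shows that, for arbitrary real data, these additional freedoms do not improve the order of the overhead, or its leading constant when $S\to\infty$ and $S=o(n)$.

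### C. Scope of the Bounds

The lower bounds concern channel estimation while the data are unknown. They are not capacity bounds: a receiver that has decoded earlier data can use those symbols as additional pilots. They also do not cover data restricted to $\pm1$, since the alphabet in Theorem 8 grows with $S$.

The error floor in Theorem 4 depends on the observation window, and we give no rate as that window grows. For Gaussian data and unrestricted span, a gap remains between the exponents $1-1/(S-1)$ and $1-1/S$.

Finally, the estimator in Theorem 2 examines $n^{O(S)}$ supports, whereas the estimator in [1] is a linear program. Whether the same pilot count can be reached in time polynomial in both $n$ and $S$ is left open.
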